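\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{de}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\Cb}{\overline{\mathbb{C}}_+}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Q}{\mathcal{Q}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\artanh}{artanh}

\title{Travel Time Limits for the Stabilization of an Ordinary Differential System by Damped Strings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A damped string placed in the feedback loop of an unstable single-input linear system can make it stable. We study how far this effect goes when the boundary damping is free and the density and stiffness are arbitrary profiles of bounded variation. The travel times $\tau$ of the stabilizing strings form an interval $(0,\tau^*)$, possibly empty. If the system has order $n$, growth rate $\mu>0$ and $m$ eigenvalues with positive real part, then $\tau^*\mu\le 4m+3\ln n+13$.

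Three thresholds are found exactly. For a first order system with pole $p>0$ and gain $k>p$, we have $\tau^*=(2/p)\arcsin\sqrt{p/k}$. An oscillator with damping ratio $-\zeta<0$ can be stabilized by position feedback through a string if and only if $\zeta<0.9089\ldots$ A minimum-phase system of any order, whose unstable eigenvalues $p_j$ are real, can be stabilized through a given string by a stable minimum-phase compensator if and only if $\tau\sum p_j<\pi^2/2$.

In contrast, for every travel time, two strings in parallel with static gains can stabilize exactly the strongly stabilizable systems.
\end{abstract}

\section{Introduction}

When a cable, a drill pipe or a transmission line lies between the sensor and the actuator of a process, the loop couples an ordinary differential equation (ODE) with a wave equation. Barreau, Gouaisbaut, Seuret and Sipahi \cite{BGSS} analyzed this loop for a uniform string with a boundary damper. They gave an exact frequency domain test and a hierarchy of matrix inequalities, which complement the Lyapunov approach of \cite{BSGB}. In one of their examples the string is the cause of stability. The ODE is unstable in open loop and under direct feedback, but it becomes stable when the feedback travels along the string. A pure delay can have the same effect \cite{Abdallah}. Such tests examine one string at a time. They do not say which systems can be stabilized by \emph{some} string, or how long that string may be.

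Several answers are known when the string reduces to a delay $\tau$. A first order plant with pole $p>0$ can be stabilized by a static gain if and only if $\tau p<1$ \cite{Hayes}, and by a PID controller if and only if $\tau p<2$ \cite{Silva}. Roots of maximal multiplicity give results in higher order \cite{MBN}. The bound $2/p$ of \cite{MM} concerns a different problem, where one controller must work for all delays in $[0,\tau]$. Infinite dimensional predictors can compensate any known delay \cite{Krstic}. For nonuniform damped strings, the resonances were characterized in \cite{KN} and optimized in \cite{Karabash}, without a feedback loop. We know of no earlier limit on stabilization that holds for all strings. The difficulty is that the profile is an infinite dimensional parameter which can create arbitrarily high resonance peaks.

Our approach rests on the fact that the characteristic functions of the string and of the stable loop both have increasing phase. This leads to extremal problems of function theory, which we solve with classical tools. The synthesis of layered media by the Schur recursion is described in \cite{BK}, and conformal maps onto comb domains in \cite{EY}. The extremal role of the modular function goes back to Hurwitz and Nehari \cite{Nehari}. Functions omitting two values have been used for simultaneous stabilization without delay \cite{Blondel,BE}.

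Section 2 formulates the problem. Section 3 describes the transfer functions of strings and defines the critical travel time. Section 4 bounds it for every exponentially unstable plant. Section 5 gives the exact thresholds, and Section 6 treats two strings. Section 7 contains examples.

The contributions are the following.
\begin{itemize}
\item Once the profile is free, there are no stability pockets: the admissible travel times form an interval (Theorem~\ref{th:interval}). This interval is bounded for every exponentially unstable plant, uniformly in the gain (Theorem~\ref{th:bound}).
\item With a free gain, the sharp limit for a first order plant is $\tau p<\pi$, whereas a uniform string cannot exceed $\sqrt2$ (Theorem~\ref{th:first}). The oscillators that position feedback can stabilize are also determined (Theorem~\ref{th:osc}).
\item For minimum-phase plants of any order with real unstable eigenvalues, the sharp limit with a stable minimum-phase compensator is $\tau\sum p_j<\pi^2/2$ (Theorem~\ref{th:mp}). To our knowledge this is new even for a pure delay.
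\item For strongly stabilizable plants, a second string removes every limit on the travel time (Theorem~\ref{th:two}).
\end{itemize}

\textbf{Notations:} $\Cp=\{\Re s>0\}$, $\Cb$ is its closure, $\Q$ is the open first quadrant and $\D$ is the open unit disc. A function $f$ is \emph{real} if $f(\bar s)=\overline{f(s)}$. A polynomial is \emph{Hurwitz} if it has no zero in $\Cb$. We write $f\lesssim g$, or $g\gtrsim f$, if $f$ is at most a positive constant times $g$.

\section{Problem Statement}

\subsection{Problem formulation}

Let $A\in\R^{n\times n}$, $B\in\R^{n\times1}$ and $K\in\R^{1\times n}$. The interconnection with input $r$ is
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot X(t)&=AX(t)+B\big(u(1,t)+r(t)\big), &\qquad u(0,t)&=KX(t),\\
\rho(x)u_{tt}&=(a(x)u_x)_x,\quad x\in[0,1], & (au_x)(1,t)&=-c_0u_t(1,t).
\end{aligned}
\end{equation}
A \emph{string} is a triple $(\rho,a,c_0)$, where $c_0>0$ and $\rho,a$ are positive functions whose logarithms have bounded variation. Its \emph{travel time} and its \emph{impedance} are
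\[
\tau=\int_0^1\sqrt{\rho/a}\,dx,\qquad Z=\sqrt{\rho a}.
\]
The string is \emph{layered} if it consists of finitely many intervals of equal travel time, with $Z$ constant on each. The model of \cite{BGSS} is the case $a=1$, $\rho=c^{-2}$.

The \emph{plant} is described by the polynomials
\[
D(s)=\det(sI-A),\qquad N(s)=K\operatorname{adj}(sI-A)B.
\]
Every pair of real polynomials with $D$ monic and $\deg N<\deg D$ arises in this way. The eigenvalues of $A$ in $\Cp$, repeated with multiplicity, are denoted by $p_1,\dots,p_m$ and called \emph{unstable}. We set $S=\sum_j\Re p_j$ and, if $m\ge1$, $\mu=\max_j\Re p_j$.

\subsection{Characteristic function}

Let $U(\cdot,s)$ solve $(aU_x)_x=\rho s^2U$ with $U=1$ and $aU_x=-c_0s$ at $x=1$. Put $E(s)=U(0,s)$. The transfer function of the string from $u(0,\cdot)$ to $u(1,\cdot)$ is $1/E$. For the uniform string,
\[
E(s)=\cosh\tau s+cc_0\sinh\tau s,
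\]
and $cc_0=1$ gives a pure delay. The transfer function from $r$ to $KX$ is $NE/F$, where
\[
F=DE-N.
\]

\begin{de}
The string \textbf{stabilizes} the plant if $F$ has no zero in $\Cb$.
\end{de}

By Proposition~\ref{pr:real} below, $1/E$ is bounded on $\Cb$. A stabilizing string therefore makes $NE/F=N/(D-N/E)$ bounded on $\Cb$, which is the input/output stability of \cite{BGSS}. The converse holds when $(A,B,K)$ is stabilizable and detectable, because $D$ and $N$ then have no common zero in $\Cb$.

\section{Input / Output Analysis}

\subsection{Transfer functions of damped strings}

\begin{de}
For $\tau\ge0$, $\E_\tau$ is the set of real entire functions $E$ with $E(0)=1$ such that, for some integer $d\ge0$,
\[
|E(s)|\gtrsim e^{\tau\Re s}\ \text{ on }\Cb,\qquad |E(s)|\lesssim(1+|s|)^de^{\tau|\Re s|}\ \text{ on }\C.
\]
\end{de}

The elements of $\E_0$ are the real Hurwitz polynomials equal to $1$ at the origin. The next result is an elementary substitute for the inverse theory of \cite{KN}. It gives regular strings with a prescribed travel time.

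\begin{proposition}\label{pr:real}
Let $\tau>0$.
\begin{enumerate}
\item[(i)] The function $E$ of a string with travel time $\tau$ belongs to $\E_\tau$, with $d=0$.
\item[(ii)] Every $E\in\E_\tau$ is a locally uniform limit of functions $E_j$ of layered strings with travel time $\tau$, such that $\inf_j\inf_{\Cb}|E_j|>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) In the coordinate $y=\int_0^x\sqrt{\rho/a}$, and with $f=-aU_x/s$, we have
\[
U_y=-sf/Z,\qquad f_y=-sZU,\qquad (U,f)|_{y=\tau}=(1,c_0).
\]
So $E$ is real and entire, and $E(0)=1$.

Suppose first that $Z$ is a step function, and let $w=(w_+,w_-)^\top$ with $w_\pm=(U\pm f/Z)/2$. The damper acts as a last medium of impedance $c_0$, in which $w=(1,0)^\top$. Going from right to left, a layer of travel time $t$ multiplies $w$ by $\operatorname{diag}(e^{st},e^{-st})$. An interface multiplies it by
\[
\frac1{1+\gamma}\begin{bmatrix}1&\gamma\\ \gamma&1\end{bmatrix},\qquad
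\gamma=\frac{Z_{\rm left}-Z_{\rm right}}{Z_{\rm left}+Z_{\rm right}}.
\]
The numbers $2\artanh|\gamma|$ add up to the variation $v$ of $\ln Z$, including the jump to $\ln c_0$.

For $s\in\Cb$, a layer does not increase $\artanh|w_-/w_+|$, and an interface increases it by at most $\artanh|\gamma|$. Hence $|w_-/w_+|\le\tanh(v/2)$, and an interface multiplies $|w_+|$ by at least $\frac{1-|\gamma|}{1+|\gamma|}$. For every $s$, an interface multiplies $|w_+|+|w_-|$ by at most $\frac{1+|\gamma|}{1-|\gamma|}$. Since $E=w_++w_-$ at $y=0$,
\[
|E(s)|\ge\big(1-\tanh\tfrac v2\big)e^{-v}e^{\tau\Re s}\ \text{ on }\Cb,\qquad |E(s)|\le e^ve^{\tau|\Re s|}\ \text{ on }\C.
\]
A general $\ln Z$ is a bounded almost everywhere limit of step functions with no larger $v$. The solutions of the differential system converge, so the bounds persist.

(ii) Consider $M$ layers of travel time $h/2$. Let $\gamma_j$ be the coefficient at the right end of layer $j$, and $z=e^{-hs}$. Multiplying the row $(1,1)$ by the successive matrices gives
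\begin{equation}\label{eq:layer}
E(s)=e^{Mhs/2}Q(e^{-hs}),
\end{equation}
where $Q=Q_M$, $Q_0=1$ and $(1+\gamma_j)Q_j(z)=Q_{j-1}(z)+\gamma_jz^jQ_{j-1}(1/z)$. This is the Schur--Cohn recursion. As $(\gamma_j)$ ranges over $(-1,1)^M$, it produces all real polynomials $Q$ of degree at most $M$ with $Q(1)=1$ and no zero in $\overline\D$.

Now let $E\in\E_\tau$. We periodize $|E(i\omega)|^2$, as in Levitan's construction of trigonometric approximants. With $L=d+1$ and $0<h\le1$, put
\[
\varphi_h(\omega)=E(i\omega)E(-i\omega)\Big(\frac{\sin(h\omega/2)}{h\omega/2}\Big)^{2L},\qquad
T_h(\omega)=\sum_{k\in\Z}\varphi_h(\omega+2\pi k/h).
\]
The function $\varphi_h$ is integrable on $\R$ and has exponential type at most $2\tau+Lh$. By the Paley--Wiener theorem, $T_h$ is an even trigonometric polynomial in $h\omega$ of degree at most $M=\lfloor2\tau/h\rfloor+L$. Moreover $T_h(0)=1$.

For $|\omega|\le\pi/h$, the terms with $k\ne0$ add up to $O(h^2\omega^{2d+2})$, and the sine quotient in the term $k=0$ is at least $2/\pi$. Thus $T_h(\omega)\to|E(i\omega)|^2$ as $h\to0$, and
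\[
1\lesssim T_h(\omega)\lesssim(1+|\omega|)^{2d}\quad\text{on }\R,\text{ uniformly in }h.
\]
By the Fej\'er--Riesz theorem, $T_h(\omega)=|Q(e^{-ih\omega})|^2$ for a polynomial $Q$ as above. Let $E_h$ be the corresponding function \eqref{eq:layer}. Its travel time $\tau_h=Mh/2$ tends to $\tau$.

Both $\ln|Q(e^{-hs})|$ and $\ln|E(s)e^{-\tau s}|$ are harmonic in $\Cp$ with at most logarithmic growth, so they are the Poisson integrals of their boundary values. Since $E_h$ and $E$ are positive on $(0,\infty)$, dominated convergence gives $E_h\to E$ there. The maximum principle gives, on $\Cb$ and uniformly in $h$,
\[
1\lesssim|Q(e^{-hs})|\lesssim|1+s|^d,\qquad |E_h(-s)|\le|E_h(s)|.
\]
By Vitali's theorem, $E_h\to E$ locally uniformly in $\C$. The functions $E_h(\tau s/\tau_h)$ have the required properties.
\end{proof}

\subsection{The critical travel time}

\begin{lemma}\label{le:pert}
Let $V_j$ be continuous and uniformly bounded on $\Cb$, with $V_j\to V$ uniformly on compact subsets of $\Cb$. Let $D_j\to D$ be monic of degree $n$. If $D-NV$ has no zero in $\Cb$, then neither has $D_j-NV_j$ for large $j$.
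\end{lemma}

\begin{proof}
Since $\deg N<n$, there is no zero outside a fixed compact set. On that set the convergence is uniform and the limit does not vanish.
\end{proof}

Taking $V_j=1/E_j$ in Proposition~\ref{pr:real} gives the following reduction.

\begin{corollary}\label{co:red}
Some string of travel time $\tau>0$ stabilizes the plant if and only if $DE-N$ has no zero in $\Cb$ for some $E\in\E_\tau$. The string can then be chosen layered.
\end{corollary}

Uniform strings can be stable on several disjoint intervals of travel times \cite{BGSS}. The gaps disappear when the profile is free.

\begin{theo}\label{th:interval}
The travel times of the strings that stabilize a given plant form an interval $(0,\tau^*)$, with $\tau^*\in[0,\infty]$. Moreover, $\tau^*>0$ if and only if $DP-N$ is Hurwitz for some real Hurwitz polynomial $P$ with $P(0)=1$.
\end{theo}

\begin{proof}
The set is open, by Lemma~\ref{le:pert} applied to $E(\theta s)$ with $\theta$ near $1$. If it contains $\tau$, take a stabilizing function \eqref{eq:layer}. For $\theta\in[0,1)$, let
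\[
e_j(s)=e^{\theta hs/2}\Big(1+\frac{(1-\theta)hs}{2j}\Big)^j,\qquad
E_j(s)=e_j(s)^M\,Q\Big(\frac{e_j(-s)}{e_j(s)}\Big).
\]
On $\Cb$ we have $|e_j(-s)|\le|e_j(s)|$, so $|E_j(s)|\ge e^{\theta\tau\Re s}\min_{\overline\D}|Q|$. Thus $E_j\in\E_{\theta\tau}$, and $E_j\to E$ locally uniformly. For large $j$, $DE_j-N$ has no zero in $\Cb$. If $\theta>0$, the set therefore contains $\theta\tau$. If $\theta=0$, we obtain a polynomial $P$.

Conversely, given $P$, apply Lemma~\ref{le:pert} to $e^{\varepsilon s}P(s)\in\E_\varepsilon$ with $\varepsilon\to0$.
\end{proof}

\subsection{A phase property}

\begin{lemma}\label{le:phase}
If $f\in\E_\tau$ and $\tau>0$, then $\Re(f'/f)>0$ in $\Cp$.
\end{lemma}

\begin{proof}
Fix $x>0$. The function $w\mapsto f(x-w)/f(x+w)$ is holomorphic on $\Cb$, grows at most polynomially, and has modulus $1$ on the imaginary axis. By the Phragm\'en--Lindel\"of principle its modulus is at most $1$. Since $f$ is real, $|f(x-t+iy)|\le|f(x+t+iy)|$ for $t>0$. Letting $t\to0$ gives $\Re(f'/f)\ge0$. This harmonic function is not identically zero because $f(x)\to\infty$, so it is positive.
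\end{proof}

If a string stabilizes the plant, then $|F(s)|\gtrsim(1+|s|)^ne^{\tau\Re s}$ on $\Cb$ and $F>0$ on $[0,\infty)$. Hence Lemma~\ref{le:phase} applies both to $E$ and to $F/F(0)$.

\section{A frequency domain bound for every unstable plant}

\subsection{Main theorem}

\begin{theo}\label{th:bound}
If $m\ge1$, then for all $B$ and $K$,
\[
\tau^*\mu\le4m+3\ln n+13.
\]
\end{theo}

\begin{remark}
A linear term is unavoidable. Let $s_0<0$. By \cite[Theorem 3.1 and Remark 3.2]{MBN}, there is a plant of order $n$ with $\operatorname{tr}A=n(n+s_0)$ such that all zeros of $D-Ne^{-s}$ have real part at most $s_0$. For this plant, $\tau^*>1$ and $\mu\ge n+s_0$. So the supremum of $\tau^*\mu$ over plants of order $n$ with $m\ge1$ lies between $n$ and $4n+3\ln n+13$.
\end{remark}

\subsection{Proof of Theorem \ref{th:bound}}

Take a stabilizing string of travel time $\tau$, and rescale time so that $\mu=1$. Note that $N\not\equiv0$. Write $D=D_+D_-$ with $D_+=\prod_j(s-p_j)$. The functions
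\[
\varphi_1=\frac{F'}F,\qquad\varphi_2=\frac{E'}E+\frac{D_-'}{D_-},\qquad\varphi_3=\sum_{j=1}^m\frac1{s+\bar p_j}
\]
have positive real part in $\Cp$. Let $\Phi=|\varphi_1|+|\varphi_2|+|\varphi_3|$ and
\[
\chi=\frac{D_+'}{D_+},\quad\nu=\frac{N'}N,\quad\psi=\varphi_1-\varphi_2-\chi,\quad
\beta=\prod_{j=1}^m\frac{s-p_j}{s+\bar p_j},\quad G=\frac{DE}N.
\]
Since $G-1=F/N$, we have $G'=(\varphi_1-\nu)(G-1)=(\varphi_2+\chi-\nu)G$. Therefore
\begin{equation}\label{eq:id}
\varphi_1-\nu=\psi G,\qquad\varphi_2+\chi-\nu=\psi(G-1).
\end{equation}
We show that a long travel time makes $\psi$ small, which is incompatible with its poles at the $p_j$.

\paragraph{A pointwise estimate.}
By \eqref{eq:id}, $\psi=(N(\varphi_2+\chi)-N')/F$. Cauchy's estimate and Proposition~\ref{pr:real}(i) show that $E'/E$ is bounded on $\Cb$. So $\psi\beta e^{\tau s}$ is holomorphic in $\Cp$ and bounded for large $|s|$. On the imaginary axis it is regular, except for at most simple poles at eigenvalues of $A$.

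On that axis $|\beta|=1$ and $|\chi|=|\varphi_3|$, so $|\psi\beta e^{\tau s}|\le\Phi$. Also, $|\varphi_k|^{1/2}\le\sqrt2\,\Re\sqrt{\varphi_k}$ in $\Cp$. Hence the subharmonic function
\[
|\psi\beta e^{\tau s}|^{1/2}-\sqrt2\,\sum_{k=1}^3\Re\sqrt{\varphi_k}
\]
has nonpositive boundary values, except possibly at finitely many points $i\omega$. Near these it is at most $O(|s-i\omega|^{-1/2})$, and it is bounded above at infinity. By the Phragm\'en--Lindel\"of principle it is nonpositive. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:point}
|\psi\beta|\,e^{\tau\Re s}\le6\Phi\quad\text{in }\Cp.
\end{equation}

\paragraph{Circles around an eigenvalue.}
Let $p$ be an eigenvalue with $\Re p=1$, and $z(s)=(s-p)/(s+\bar p)$. Let $\xi$ range over the zeros of $D_+N$, with multiplicity; there are fewer than $2n$. Put $r_\xi=|z(\xi)|$ if $\xi\in\Cp$, and $r_\xi=1$ otherwise.

Fix $r\in(0,1/3)$ different from all $r_\xi$. The circle $\Gamma=\{|z(s)|=r\}$ has radius at most $3/4$, and $\Re s\ge\frac{1-r}{1+r}\ge\frac12$ on it. Since $|z'|\le2$ in $\Cp$, we have $|s-\xi|\ge|r-r_\xi|/2$ on $\Gamma$. We also have $|s+\bar p_j|\ge|s-p_j|$ in $\Cp$, and $\big|\frac{z-z_0}{1-\bar z_0z}\big|\ge\big||z|-|z_0|\big|$ for $z,z_0\in\D$. Thus, on $\Gamma$,
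\[
2|\nu|+|\chi|+|\varphi_3|\le2\Lambda,\qquad|\beta|\ge b,
\]
where
\[
\Lambda=\sum_\xi\frac2{|r-r_\xi|}\ge1,\qquad b=\prod_{j=1}^m|r-r_{p_j}|.
\]
With $\eta=6b^{-1}\exp(-\tau\frac{1-r}{1+r})$, inequality \eqref{eq:point} gives $|\psi|\le\eta\Phi$ on $\Gamma$.

The function $DE-tN$ has a zero inside $\Gamma$ for $t=0$ and none for $t=1$. By the argument principle, it vanishes at a point $s_0\in\Gamma$ for some $t\in[0,1]$. Then $G(s_0)=t$, so $|G|+|G-1|=1$ at $s_0$, and \eqref{eq:id} yields
\begin{equation}\label{eq:a}
\Phi(s_0)\le|\psi(s_0)|+2\Lambda\le\eta\Phi(s_0)+2\Lambda.
\end{equation}

By the Schwarz lemma, a holomorphic function $\varphi$ with positive real part in $\Cp$ satisfies $\frac{1-r}{1+r}\le|\varphi(s)/\varphi(p)|\le\frac{1+r}{1-r}$ on $\Gamma$. Hence $\Phi\le4\Phi(s_0)$ on $\Gamma$. The residues of $\psi$ inside $\Gamma$ add up to a negative integer, so
\begin{equation}\label{eq:b}
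1\le\tfrac34\max_\Gamma|\psi|\le3\eta\Phi(s_0).
\end{equation}
Dividing \eqref{eq:a} by $\Phi(s_0)$ and using \eqref{eq:b}, we get $1\le\eta+6\eta\Lambda\le7\eta\Lambda$. That is,
\begin{equation}\label{eq:r}
\tau\,\frac{1-r}{1+r}\le\ln42+\ln\Lambda-\ln b.
\end{equation}

\paragraph{Averaging.}
We average \eqref{eq:r} over $r\in(0,1/3)$. The mean of $\frac{1-r}{1+r}$ is $6\ln\frac43-1>0.726$. The means of $-\ln|r-r_\xi|$ and $|r-r_\xi|^{-1/2}$ are largest for $r_\xi=1/6$, where they equal $1+\ln6$ and $2\sqrt6$. Since $\Lambda\le2\big(\sum_\xi|r-r_\xi|^{-1/2}\big)^2$, Jensen's inequality bounds the mean of $\ln\Lambda$ by $\ln(192n^2)$. Hence
\[
0.726\,\tau\le(1+\ln6)m+2\ln n+\ln8064,
\]
which implies $\tau\le4m+3\ln n+13$. \qed

\section{Exact Thresholds}

\subsection{Plants without zeros - Preliminary results}

The first lemma will give necessary conditions. The second turns a marginally stable extremal function into a stabilizing string.

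\begin{lemma}\label{le:locus}
Suppose that $N$ is a nonzero constant and that a string stabilizes the plant. Let $G=DE/N$. If $s_0\in\Cp$ and $G(s_0)\in[0,1)$, then $s_0$ is joined to an unstable eigenvalue by a curve in $\Cp$ on which $G\in[0,1)$. If this eigenvalue is real, so is $s_0$.
\end{lemma}

\begin{proof}
We have $G'=(G-1)F'/F\ne0$ in $\Cp$. Follow the solution of $G(s(t))=t$ from $s_0$, as $t$ decreases. It satisfies
\[
s'(t)=-\frac{F(s(t))}{(1-t)F'(s(t))}.
\]
By Lemma~\ref{le:phase}, $\Re s(t)$ increases as $t$ decreases. The curve stays bounded because $G(s)\to\infty$ as $s\to\infty$ in $\Cb$. It therefore extends to $t=0$, where it reaches a zero of $D$. If this zero is real, the curve is real by uniqueness for the differential equation.
\end{proof}

\begin{lemma}\label{le:reg}
Let $\tau>0$ and let $G$ be a real entire function with
\begin{equation}\label{eq:asym}
G(s)=\tfrac12(1\pm\cosh\tau s)+o(e^{\tau|\Re s|}),\qquad|s|\to\infty.
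\end{equation}
Suppose that $G\ne1$ in $\Cp$, and that its zeros in $\Cp$ are simple zeros $z_1,\dots,z_l$ with $l\ge1$. Let $0<\delta<\min\Re z_j$. Then there are real monic polynomials $D$ of degree $l$, with zeros arbitrarily close to the $z_j-\delta$, such that the plant with $N=D(0)/G(\delta)$ is stabilized by a string of travel time $\tau$.
\end{lemma}

\begin{proof}
Let $f$ be $G$ or $G-1$. By Cauchy's estimate, \eqref{eq:asym} can be differentiated. For $\Re s\ge\delta$ and large $|s|$, we get $|f'|\gtrsim e^{\tau\Re s}$, and $\tau f/f'$ equals $\tanh(\tau s/2)+o(1)$ or $\coth(\tau s/2)+o(1)$. So $f/f'$ stays in a compact subset of $\Cp$. Hence there is $R$ such that
\[
|f(s+\delta)+\varepsilon sf'(s+\delta)|\gtrsim(1+\varepsilon|s|)e^{\tau\Re s},\qquad s\in\Cb,\ |s|\ge R,
\]
uniformly in $\varepsilon\in[0,1]$.

Put $G_\varepsilon(s)=G(s+\delta)+\varepsilon sG'(s+\delta)$, and fix a small $\varepsilon>0$. By this estimate and Hurwitz's theorem, $G_\varepsilon\ne1$ in $\Cb$, and $G_\varepsilon$ has exactly $l$ zeros in $\Cb$, close to the $z_j-\delta$. Let $D$ be the monic polynomial with these zeros.

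Since $G_\varepsilon(s)\to\infty$ in $\Cb$, the function $\widetilde G=(1+\varepsilon's)^lG_\varepsilon$ also omits $1$ in $\Cb$ for small $\varepsilon'>0$. Then $E=N\widetilde G/D$ belongs to $\E_\tau$, and $DE-N=N(\widetilde G-1)$ has no zero in $\Cb$. Corollary~\ref{co:red} concludes the proof.
\end{proof}

\subsection{First order plants}

\begin{theo}\label{th:first}
Let $D=s-p$ with $p>0$, and $N=-k$. Then $\tau^*=0$ if $k\le p$, and
\[
\tau^*=\frac2p\arcsin\sqrt{\frac pk}\qquad\text{if }k>p.
\]
In particular, some gain and some string of travel time $\tau$ stabilize the plant if and only if $\tau p<\pi$.
\end{theo}

\begin{proof}
\emph{Necessity.} Take a stabilizing string of travel time $\tau$. Then $F(0)=k-p>0$. By Lemma~\ref{le:phase}, $G=1-F/k$ decreases on $[0,\infty)$, with $G(0)=p/k$ and $G(p)=0$. By Lemma~\ref{le:locus}, $G$ omits the segment $[0,1]$ in $\Cp\setminus(0,p]$.

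Let $g(w)=\ln|2w-1+2\sqrt{w^2-w}|\ge0$ be the Green function of $\C\setminus[0,1]$ with pole at infinity. Then $g\circ G$ is harmonic in $\Cp\setminus(0,p]$, and $g\circ G\ge\tau\Re s-O(1)$. The function $\tau\Re\sqrt{s^2-p^2}$ is harmonic in the same domain, vanishes on its boundary, and equals $\tau\Re s+O(1)$. By the maximum principle for functions bounded above,
\[
\tau\Re\sqrt{s^2-p^2}\le g(G(s)).
\]
Put $s=x+iy$ with $0<x<p$, divide by $y$ and let $y\downarrow0$. This gives
\[
\frac{\tau x}{\sqrt{p^2-x^2}}\le\frac{-G'(x)}{\sqrt{G(x)(1-G(x))}}.
\]
Integration over $(0,p)$ yields $\tau p\le2\arcsin\sqrt{p/k}$.

\emph{Sufficiency.} Let $\tau_0=(2/p)\arcsin\sqrt{p/k}$. For $\delta>0$ so small that $\tau_0\sqrt{p^2+\delta^2}<\pi$, consider
\[
G(s)=\sin^2\Big(\frac{\tau_0}2\sqrt{p^2+\delta^2-s^2}\Big).
\]
This function is real and entire, satisfies \eqref{eq:asym} with $\tau=\tau_0$, and has $G(\delta)=p/k$. It takes the values $0$ and $1$ only where $s^2=p^2+\delta^2-(j\pi/\tau_0)^2$, $j=0,1,\dots$ The only such point in $\Cp$ is the simple zero $\sqrt{p^2+\delta^2}$.

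Lemma~\ref{le:reg} gives stabilizing strings of travel time $\tau_0$ for plants $D=s-\tilde p$, $N=-k\tilde p/p$, with $\tilde p$ arbitrarily close to $p$. After rescaling time, the given plant is stabilized with travel time $\tau_0\tilde p/p$. Hence $\tau^*\ge\tau_0$.
\end{proof}

\subsection{Negatively damped oscillators}

We now consider the family containing the example of \cite{BGSS}, for which no direct position feedback is stabilizing. Let $\mathbf K(\zeta)$ and $\mathbf E(\zeta)$ be the complete elliptic integrals of modulus $\zeta$. The function $\mathbf K-2\mathbf E$ increases from $-\pi/2$ to $+\infty$ on $(0,1)$. Its zero is $\zeta_*=0.9089\ldots$, known as the modulus of Euler's figure-eight elastica.

\begin{theo}\label{th:osc}
Let $D=s^2-2\zeta\omega_0s+\omega_0^2$ with $\zeta,\omega_0>0$. There exist a constant $N$ and a stabilizing string if and only if $\zeta<\zeta_*$.
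\end{theo}

\begin{proof}
\emph{The extremal function.} Let $p_*=e^{i\theta_*}\in\Q$ with $\cos\theta_*=\zeta_*$, and
\[
\Theta(s)=\int_0^s\frac{\sigma^2\,d\sigma}{\sqrt{(1+\sigma^2)^2-4\zeta_*^2\sigma^2}},
\]
where the root equals $1$ at $\sigma=0$. The branch points are $\pm p_*$ and $\pm\bar p_*$. Integrate from $0$ to $i$, and then along the unit circle to $p_*$. The first part equals $-iJ$, where
\[
0<J=\int_0^1\frac{\omega^2\,d\omega}{\sqrt{(1-\omega^2)^2+4\zeta_*^2\omega^2}}\le\frac1{4\zeta_*}<\zeta_*.
\]
With the substitution $\cos\theta=\zeta_*\sin t$, the second part is
\[
\int_{\theta_*}^{\pi/2}\frac{e^{2i\theta}\,d\theta}{2\sqrt{\zeta_*^2-\cos^2\theta}}=\tfrac12\big(\mathbf K(\zeta_*)-2\mathbf E(\zeta_*)\big)+i\zeta_*=i\zeta_*.
\]
Thus $\Theta(p_*)=i\kappa$ with $\kappa=\zeta_*-J>0$, for every path in $\overline\Q$.

By symmetry, a turn around any branch point replaces $\Theta$ by $\pm2i\kappa-\Theta$. So all branches have the form $\pm\Theta+2i\kappa j$ with $j\in\Z$, and
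\[
G_*=\cosh^2\frac{\pi\Theta}{2\kappa}
\]
is a real entire function, with simple zeros at the branch points.

Near infinity, the branch continued along $(0,\infty)$ equals $s+b+O(1/s)$ with $b$ real. Every branch is purely imaginary on the imaginary axis, so $b=0$. Hence $G_*$ satisfies \eqref{eq:asym} with $\tau=\pi/\kappa$.

Consider the set $\{\Re\Theta=0\}=G_*^{-1}([0,1])$. It contains the imaginary axis, coincides with it near infinity, and avoids $(0,\infty)$. Locally it is a single analytic arc, with two kinds of exceptions: six arcs meet at $0$, and one arc ends at each branch point. It contains no closed curve, since $\Im G_*$ would vanish inside.

Its part in $\Q$ is therefore a single arc, which leaves $0$ in the direction $e^{i\pi/6}$ and ends at $p_*$. Along this arc $\Theta$ moves monotonically from $0$ to $i\kappa$, so $G_*$ decreases from $1$ to $0$. Consequently $G_*\ne1$ in $\Cp$, and its only zeros there are $p_*$ and $\bar p_*$.

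\emph{Sufficiency.} Let $\zeta<\zeta_*$. Lemma~\ref{le:reg} gives a stabilized plant with constant $N$ and two nonreal eigenvalues, such that the one in $\Q$ satisfies $\Re\tilde p/|\tilde p|>\zeta$. Replace $s$ by $s+t$ in $DE-N$, with $t>0$, and divide by $E(t)$. This preserves both stability and the class $\E_\tau$, and moves $\tilde p$ to $\tilde p-t$. For some $t\in(0,\Re\tilde p)$ the ratio equals $\zeta$. A rescaling of time then gives the modulus $\omega_0$.

\emph{A conformal map.} Let $\ell_*=\log(1-G_*)$ in $\Cp$, with $\ell_*(p_*)=0$. Lemma~\ref{le:phase}, applied to the normalized functions $G_*(\cdot+\delta)-1$ with $\delta>0$, gives $\Re\ell_*'>0$. So $\ell_*$ is injective on the convex set $\Cp$. We claim that $\ell_*(\Q)$ contains the comb domain
\[
\Omega=\{\Im w>-\pi\}\setminus\bigcup_{j\ge1}L_j,\qquad L_j=2\pi ij+(-\infty,0].
\]
The function $\ell_*$ is real on the arc from $0$ to $p_*$, and $1-G_*$ has a zero of order six at $0$. Hence $\Im\ell_*=6\arg s-\pi+o(1)$ near $0$. It follows that $\ell_*$ maps $(0,\infty)$ onto the line $\Im w=-\pi$.

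On the positive imaginary axis, $1-G_*\in[0,1]$, and $\Im\ell_*$ is nondecreasing and starts from $2\pi$. So the finite boundary values of $\ell_*$ there lie on the half-lines $L_j$.

Finally, let $s\to\infty$ in $\Q$. We have
\[
\ell_*=\pi\Theta/\kappa+2\log(1-e^{-\pi\Theta/\kappa})+\text{const},\qquad\Re\Theta>0.
\]
Thus $\Im\ell_*=(\pi/\kappa)\Im s+O(1)$, and $\Re\ell_*=(\pi/\kappa)\Re s+O(1)$ for $\Re s\ge1$. So $\ell_*\to\infty$.

The boundary of $\ell_*(\Q)$ therefore avoids the connected set $\Omega$. Both sets contain $0$, which proves the claim. Define $v(w)=\arg\ell_*^{-1}(w)$ on $\Omega$, and $v(w)=0$ for $\Im w\le-\pi$. This function is continuous and subharmonic on $\C\setminus\bigcup L_j$, with $0\le v<\pi/2$.

\emph{Necessity.} Take a stabilizing string, so that $N\neq0$. Since $F'>0$ on $(0,\infty)$, the function $DE=F+N$ cannot have two positive zeros or a double one. So $\zeta<1$, and the eigenvalues are $p\in\Q$ and $\bar p$.

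Let $G=DE/N$ and $\ell=\log(1-G)$, with $\ell(p)=0$. Since $\Re\ell'>0$, $\Im\ell$ increases with $\Im s$. Thus $\Im\ell(\bar p)<0$, and on $(0,\infty)$ the value of $\Im\ell$ is a negative multiple of $\pi$.

The function $\ell$ omits every $L_j$. Otherwise Lemma~\ref{le:locus} would give a curve ending at $p$ or $\bar p$ along which $\Im\ell=2\pi j>0$. Therefore $v(\ell(s))-\arg s$ is a bounded subharmonic function in $\Q$, with nonpositive upper limits on both half-axes. It is nonpositive in $\Q$. At $s=p$ this reads $\theta_*\le\arg p$, that is, $\zeta\le\zeta_*$. Equality is excluded because the set of admissible $\zeta$ is open, by Lemma~\ref{le:pert}.
\end{proof}

\subsection{Minimum-phase plants of any order}

Zeros in the left half-plane supply phase lead, and may allow a longer string. To measure how much they can help, we fix the string and insert a compensator $C$ between $KX$ and $u(0,\cdot)$. We call $C$ \emph{stable and minimum-phase} if it is real, rational and proper, with no pole and no zero in $\Cb$. It stabilizes the loop if $DE-NC$ has no zero in $\Cb$.

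\begin{theo}\label{th:mp}
Let $N$ be Hurwitz and $m\ge1$. Fix any string, of travel time $\tau$.
\begin{enumerate}
\item[(i)] If $\tau S<\pi^2/2$, some stable minimum-phase compensator stabilizes the loop.
\item[(ii)] If $p_1,\dots,p_m$ are real, this condition is also necessary.
\item[(iii)] For arbitrary $p_1,\dots,p_m$, the condition $\tau\mu\le\pi(m+1)$ is necessary.
\end{enumerate}
\end{theo}

A compensator can be absorbed into the plant. So the supremum of $\tau^*$ over all plants with $N$ Hurwitz and with prescribed real unstable eigenvalues is exactly $\pi^2/(2S)$.

The proof uses the modular function
\[
\lambda(q)=16q\prod_{j\ge1}\Big(\frac{1+q^{2j}}{1+q^{2j-1}}\Big)^8,\qquad q\in\D,
\]
and its classical properties \cite[Chapter VI]{NehariBook}. It is a covering of $\C\setminus\{0,1\}$ by $\D\setminus\{0\}$. It maps $(-1,1)$ increasingly onto $(-\infty,1)$, and $\lambda(e^{-\pi})=1/2$. Its transformation rules give
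\begin{equation}\label{eq:mod}
1-\lambda(-e^{-\sigma})=\frac1{\lambda(e^{-\pi^2/\sigma})},\qquad\Re\sigma>0.
\end{equation}

\begin{proof}
(i) Extend the list $p_1,\dots,p_m$ to the list $p_1,\dots,p_l$ of all eigenvalues in $\Cb$. Choose $\varepsilon>0$ with $2S+(l+1)\varepsilon=\pi^2/\tau$, and put
\[
q(s)=-\exp\Big(-\frac{\varepsilon}{s+\sqrt{s+1}}\Big)\prod_{j=1}^l\frac{s-p_j}{s+\bar p_j+\varepsilon},\qquad G=\lambda\circ q.
\]
On $\Cb$ we have $|q|<1$. So $G$ is real, omits $1$, and has the same zeros as $D$ there, with multiplicities. For large $|s|$, we can write $q=-e^{-\sigma}$ with
\[
\sigma=\frac{\pi^2}{\tau s}-\frac{\varepsilon}{s^{3/2}}+O(s^{-2}),\qquad
\frac{\pi^2}\sigma=\tau s+\frac{\varepsilon\tau^2}{\pi^2}\sqrt s+O(1).
\]
By \eqref{eq:mod}, $|G|e^{-\tau\Re s}$ grows faster than any power of $|s|$ in $\Cb$. Hence $C_0=DE/(NG)$ is holomorphic and zero-free on $\Cb$, and tends to $0$ at infinity. Moreover,
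\[
D-NC_0/E=(D/G)(G-1)
\]
has no zero in $\Cb$.

As a function of $z=(1-s)/(1+s)$, $C_0$ is continuous on $\overline\D$ and zero-free in $\D$. Replace $z$ by $\theta z$ with $\theta<1$ close to $1$, and truncate the Taylor series. This approximates $C_0$ uniformly by stable minimum-phase compensators. Lemma~\ref{le:pert} concludes.

(ii) Let $C$ stabilize the loop, and $G=DE/(NC)$. In $\Cp$, this function is holomorphic and real, omits $1$, and vanishes exactly at the $p_j$. Since it has a real zero, $G<1$ on $(0,\infty)$.

Define $q=(\lambda|_{(-1,1)})^{-1}\circ G$ on $(0,\infty)$. This function is real analytic. The two open quadrants of $\Cp$ are simply connected, and $G$ omits $0$ and $1$ in them. By the covering property, $q$ extends to a holomorphic map $\Cp\to\D$ with $G=\lambda\circ q$. It has the same zeros as $G$. For $x>\mu$, the Schwarz lemma gives
\[
|q(x)|\le\prod_{j=1}^m\frac{x-p_j}{x+p_j}\le e^{-2S/x}.
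\]
By monotonicity of $\lambda$ and \eqref{eq:mod}, as $x\to\infty$,
\[
1-G(x)\le1-\lambda(-e^{-2S/x})=\frac1{\lambda(e^{-\pi^2x/(2S)})}\lesssim e^{\pi^2x/(2S)}.
\]
Since $NC/D$ is strictly proper, we also have $1-G(x)\gtrsim xe^{\tau x}$. Hence $\tau<\pi^2/(2S)$.

(iii) With the same $G$, the function $\ell=\log(1-G)$ takes at most $m$ values in $2\pi i\Z$ on $\Cp$. So it omits $2\pi i(j+(m+1)\Z)$ for some integer $j$. Then
\[
f=\exp\frac{2\pi ij-\ell}{m+1}
\]
omits $0$ and $1$, and $|f|\lesssim e^{-\tau\Re s/(m+1)}$ for large $\Re s$.

Write $f=\lambda\circ q$ with $q:\Cp\to\D\setminus\{0\}$, choosing the lift that tends to $0$ as $\Re s\to\infty$. Let $p$ be an eigenvalue with $\Re p=\mu$. Harnack's inequality for $-\ln|q|$ gives
\[
-\ln|q(p)|\ge\limsup_{x\to\infty}\frac{-\mu\ln|q(p+x)|}{\mu+x}\ge\frac{\tau\mu}{m+1}.
\]
On the other hand, the product formula gives $1=|f(p)|\le-\lambda(-|q(p)|)$. By \eqref{eq:mod}, $\lambda(-e^{-\pi})=-1$. Thus $|q(p)|\ge e^{-\pi}$, and the result follows.
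\end{proof}

\begin{remark}
Statement (ii) fails for complex eigenvalues. Lemma~\ref{le:reg}, applied to $G_*$, gives stabilized plants with $C=1$ and $\tau S$ arbitrarily close to $2\pi\zeta_*/\kappa$. This number exceeds $2\pi>\pi^2/2$.
\end{remark}

\section{Two Strings in Parallel}

Now let two strings be driven by the same signal $KX$, and let the input of the ODE be $k_1u_1(1,t)+k_2u_2(1,t)+r(t)$, with real constants $k_1,k_2$. The loop is stable if
\begin{equation}\label{eq:two}
D-N\Big(\frac{k_1}{E_1}+\frac{k_2}{E_2}\Big)
\end{equation}
has no zero in $\Cb$.

\begin{theo}\label{th:two}
Let $N\not\equiv0$ and $\tau>0$. The plant can be stabilized by two strings of travel time $\tau$ and two constant gains if and only if the following conditions hold:
\begin{enumerate}
\item[(a)] $D$ and $N$ have no common zero in $\Cb$;
\item[(b)] $D(x)>0$ at every zero $x\in[0,\infty)$ of $N$.
\end{enumerate}
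\end{theo}

These conditions do not involve $\tau$. Condition (b) is the parity interlacing property, which characterizes stabilizability by a stable compensator \cite{YBL}. The first step below is a delay version of the classical interpolation argument; see \cite{GO} for related designs. The second step realizes the compensator by two strings.

\begin{proof}
If \eqref{eq:two} has no zero in $\Cb$, then (a) holds. This function is then positive on $[0,\infty)$, which gives (b). Conversely, assume (a) and (b).

\emph{A stable compensator for the delay $\tau$.} Let $\mathcal I(w)=\int_w^\infty e^{-t}t^{-1}dt$ be the exponential integral. The function $\mathcal I(w)+\log w$ is real and entire, and $\mathcal I(w)=O(e^{-w}/w)$ as $w\to\infty$ with $|\arg w|\le3\pi/4$. Hence the product over all eigenvalues
\[
\Delta_0(s)=\prod_p(s-p)\exp\mathcal I\big(\tau(s-p)\big)
\]
is entire, zero-free and positive on $\R$.

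Choose a real polynomial $Y$ in $1/(1+s)$, without constant term, such that $e^{-\tau s}Y$ agrees with a branch of $\log(D/\Delta_0)$ at each zero of $N$ in $\Cb$, counting multiplicity. This Hermite interpolation is possible by (a) and (b), with real branches at real zeros and conjugate branches at conjugate zeros.

The function $\Delta=\Delta_0\exp(e^{-\tau s}Y)$ has no zero in $\Cb$, and $\Delta/D=1+O(e^{-\tau s}/s)$ at infinity. Put
\[
C_0=\frac{e^{\tau s}(D-\Delta)}{N\,(1+\varepsilon s)^n}.
\]
It is real and holomorphic on $\Cb$, and tends to $0$ at infinity. The function
\[
D-Ne^{-\tau s}C_0=D-(D-\Delta)(1+\varepsilon s)^{-n}
\]
has no zero in $\Cb$ outside a compact set independent of $\varepsilon$, and it tends to $\Delta$ as $\varepsilon\to0$. So it has no zero in $\Cb$ for small $\varepsilon>0$.

By uniform approximation and Lemma~\ref{le:pert}, we may replace $C_0$ by a real polynomial in $1/(1+s)$. Write it as $C=Q/(1+s)^d$ with $\deg Q\le d$.

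\emph{Realization.} Let $P=(1+s)^d(1+\varepsilon's)^d$ and $\widetilde Q=(1+s)^dQ$. Then $\widetilde Q/P^2=C(1+\varepsilon's)^{-2d}$. For small $\varepsilon'>0$, Lemma~\ref{le:pert} allows us to replace $C$ by this function.

The quotient $\widetilde Q/P$ is bounded on $\Cb$. So $P+\eta\widetilde Q$ is Hurwitz for small $\eta>0$, and
\[
\frac1\eta\Big(\frac1P-\frac1{P+\eta\widetilde Q}\Big)\longrightarrow\frac{\widetilde Q}{P^2}
\]
uniformly on $\Cb$ as $\eta\to0$. For small $\eta$, the function \eqref{eq:two} therefore has no zero in $\Cb$ when
\[
E_1=e^{\tau s}P,\quad E_2=e^{\tau s}\,\frac{P+\eta\widetilde Q}{1+\eta\widetilde Q(0)},\quad
k_1=\frac1\eta,\quad k_2=-\frac1{\eta(1+\eta\widetilde Q(0))}.
\]
Both $E_1$ and $E_2$ belong to $\E_\tau$. By Proposition~\ref{pr:real}(ii) and Lemma~\ref{le:pert}, they can be replaced by layered strings of travel time $\tau$.
\end{proof}

\begin{corollary}
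If $(A,B)$ is stabilizable, there is a gain $K$ such that, for every $\tau>0$, two strings of travel time $\tau$ with constant gains stabilize the plant.
\end{corollary}

\begin{proof}
If $B=0$, then $A$ is already stable. Otherwise choose $K$ so that the controllable part has numerator $1$. Then $N$ is the characteristic polynomial of the uncontrollable part, which is Hurwitz. Conditions (a) and (b) follow.
\end{proof}

\begin{remark}
Apply the first step of the proof to $D=s-1$, $N=1$, and absorb $C$ into the plant. This gives plants with $m=\mu=1$ and arbitrarily large $\tau^*$. So the bound of Theorem~\ref{th:bound} must depend on $n$, and the minimum-phase assumptions in Theorem~\ref{th:mp}(ii)--(iii) cannot be dropped.
\end{remark}

\section{Examples}

\subsection{One unstable pole}

Let $D=s-p$ with $p>0$ and a free gain, and suppose that a uniform string stabilizes the plant. By the proof of Theorem~\ref{th:interval}, $F$ is a limit of Hurwitz polynomials that are positive at $0$. Its Taylor coefficients are thus nonnegative. The coefficients of $s$ and $s^2$ are $1-p\tau cc_0$ and $\tau cc_0-p\tau^2/2$. Hence $(\tau p)^2/2\le p\tau cc_0\le1$. The different loops compare as follows.

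\begin{center}
\begin{tabular}{l|c}
Element in the loop & Supremum of $\tau p$\\ \hline
Pure delay \cite{Hayes} & $1$\\
Uniform string & at most $\sqrt2$\\
Arbitrary string & $\pi$\\
Any string and a stable minimum-phase compensator & $\pi^2/2$\\
Two strings in parallel & $\infty$
\end{tabular}
\end{center}

\subsection{An oscillator that direct feedback cannot stabilize}

Consider
\[
A=\begin{bmatrix}0&1\\-2&b\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad K=\begin{bmatrix}k&0\end{bmatrix},\qquad b>0.
\]
Both $A$ and $A+BK$ are unstable for every $k$. Stabilizing uniform strings were found in \cite{BGSS} for $b=0.1$ and $k=1$. Here $\zeta=b/(2\sqrt2)$. By Theorem~\ref{th:osc}, some gain and some string stabilize the system exactly when $b<2\sqrt2\,\zeta_*\approx2.571$.

\subsection{The inverted pendulum}

Let $D=s^2-p^2$ with $p>0$, under position and velocity feedback. Through a pure delay, the classical limit is $\tau p<\sqrt2$ \cite{Stepan}. The choice $N=-k(s+p)$ reduces the problem to Theorem~\ref{th:first}, so one string reaches every $\tau p<\pi$. By Theorem~\ref{th:mp}, no string reaches $\tau p=\pi^2/2$ when the two gains have the same sign. By Theorem~\ref{th:bound}, no string reaches $\tau p=20$ with any gains. Two strings reach every value.

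\section{Conclusion}

A single damped string, whatever its profile, can stabilize an exponentially unstable ODE only if its travel time is below an explicit bound. Exact thresholds were obtained for first order plants, for oscillators under position feedback, and for minimum-phase loops with real unstable eigenvalues. With two strings, only the classical obstruction to strong stabilization remains.

Several questions are left open. We have no formula for $\tau^*$ for a general plant, and the constants of Theorem~\ref{th:bound} are not optimized. For complex eigenvalues, Theorem~\ref{th:mp} gives only upper and lower bounds. Finally, the constructions do not quantify stability margins, and it would be useful to know how the thresholds change when the impedance contrast or the number of layers is bounded.

\begin{thebibliography}{99}

\bibitem{Abdallah} C.~Abdallah, P.~Dorato, J.~Benites-Read, and R.~Byrne. Delayed positive feedback can stabilize oscillatory systems. \emph{American Control Conference}, 1993.

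\bibitem{BGSS} M.~Barreau, F.~Gouaisbaut, A.~Seuret, and R.~Sipahi. Input/output stability of a damped string equation coupled with ordinary differential system. arXiv:1801.09916, 2018.

\bibitem{BSGB} M.~Barreau, A.~Seuret, F.~Gouaisbaut, and L.~Baudouin. Lyapunov stability analysis of a string equation coupled with an ordinary differential system. \emph{IEEE Transactions on Automatic Control}, 63, 2018.

\bibitem{BE} W.~Bergweiler and A.~Eremenko. Goldberg's constants. \emph{Journal d'Analyse Math\'ematique}, 119, 2013. arXiv:1111.2296.

\bibitem{Blondel} V.~Blondel. \emph{Simultaneous Stabilization of Linear Systems}. Springer, 1994.

\bibitem{BK} A.~M. Bruckstein and T.~Kailath. Inverse scattering for discrete transmission-line models. \emph{SIAM Review}, 29, 1987.

\bibitem{EY} A.~Eremenko and P.~Yuditskii. Comb functions. \emph{Contemporary Mathematics}, 578, 2012.

\bibitem{GO} S.~Gumussoy and H.~\"Ozbay. Sensitivity minimization by strongly stabilizing controllers for a class of unstable time-delay systems. \emph{IEEE Transactions on Automatic Control}, 54, 2009. arXiv:2003.01631.

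\bibitem{Hayes} N.~D. Hayes. Roots of the transcendental equation associated with a certain difference-differential equation. \emph{Journal of the London Mathematical Society}, 25, 1950.

\bibitem{Karabash} I.~M. Karabash. Optimization of quasi-normal eigenvalues for Krein--Nudelman strings. arXiv:1203.4730, 2012.

\bibitem{KN} M.~G. Krein and A.~A. Nudelman. Some spectral properties of a nonhomogeneous string with a dissipative boundary condition. \emph{Journal of Operator Theory}, 22:369--395, 1989.

\bibitem{Krstic} M.~Krstic. \emph{Delay Compensation for Nonlinear, Adaptive, and PDE Systems}. Birkh\"auser, 2009.

\bibitem{MBN} G.~Mazanti, I.~Boussaada, and S.-I. Niculescu. Multiplicity-induced-dominancy for delay-differential equations of retarded type. arXiv:2002.06128, 2020.

\bibitem{MM} R.~H. Middleton and D.~E. Miller. On the achievable delay margin using LTI control for unstable plants. \emph{IEEE Transactions on Automatic Control}, 52(7), 2007.

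\bibitem{Nehari} Z.~Nehari. The elliptic modular function and a class of analytic functions first considered by Hurwitz. \emph{American Journal of Mathematics}, 69, 1947.

\bibitem{NehariBook} Z.~Nehari. \emph{Conformal Mapping}. McGraw-Hill, 1952.

\bibitem{Silva} G.~J. Silva, A.~Datta, and S.~P. Bhattacharyya. New results on the synthesis of PID controllers. \emph{IEEE Transactions on Automatic Control}, 47, 2002.

\bibitem{Stepan} G.~St\'ep\'an. Delay effects in the human sensory system during balancing. \emph{Philosophical Transactions of the Royal Society A}, 367, 2009.

\bibitem{YBL} D.~C. Youla, J.~J. Bongiorno, and C.~N. Lu. Single-loop feedback-stabilization of linear multivariable dynamical plants. \emph{Automatica}, 10, 1974.

\end{thebibliography}

\end{document}
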